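\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\NP}{{\sf NP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\cut}{cut}
\newcommand{\xcpsd}{\xc_{\mathrm{psd}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Polyhedral extended formulations that contain the Gomory closure:\\ a $2^t/t$ threshold for packing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P\subseteq[0,1]^n$ be a packing polytope with integer hull $P_I$ and $t$-th Gomory closure $P^{(t)}$. For fixed $t$ and $\eps>0$, Eisenbrand, Fiorini, Rohwedder and Wei (2026) construct a polytope $Q$ of polynomial extension complexity with $P_I\subseteq Q\subseteq(1+\eps)P^{(t)}$. This polytope may cut into $P^{(t)}$.

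We determine what is possible if $Q$ has to contain the closure. For fixed $t$, the best factor $\alpha$ for which $P^{(t)}\subseteq Q\subseteq\alpha P^{(t)}$ can always be achieved with a polynomial-size linear extended formulation is $\Theta(2^t/t)$. A constant factor below this threshold, size $2^{n^{\Omega(1)}}$ is needed and approximate membership in $P^{(t)}$ is \NP-hard, even for $0/1$ matrices. Semidefinite formulations need size $2^{\Omega(n)}$ to reach a small constant times $2^t/t^2$.

More generally, for fixed $s\le t$, the best factor in $P^{(t)}\subseteq Q\subseteq\alpha P^{(s)}$ for linear formulations of polynomial size is $\Theta(1+2^s/t)$. Hence the exponential loss of rank in the characterization of Gomory closures by locally-near-exact relaxations cannot be avoided by any other such formulation.
\end{abstract}

\section{Introduction}

A \emph{$0/1$ packing problem} asks to maximize a linear function over the integer points of a \emph{packing polytope}
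\[
 P=\{x\in[0,1]^n: Ax\le\one\},\qquad A\in[0,1]^{m\times n}\text{ rational}.
\]
We write $P_I$ for the convex hull of these points. If $c\in\Z^n$ and $c^\intercal x\le\delta$ holds on $P$, then the \emph{Gomory cut} $c^\intercal x\le\lfloor\delta\rfloor$ holds on $P_I$. Adding all such cuts gives the \emph{Gomory closure} $P'$, and $t$ rounds of this operation give $P^{(t)}$. (An entry of $A$ above $1$ would force its variable to zero in the first round, which is why we exclude such entries.)

The \emph{extension complexity} $\xc(Q)$ of a convex set $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. Likewise, $\xcpsd(Q)$ is the least $d$ such that $Q$ is an affine image of an affine slice of the cone of $d\times d$ positive semidefinite matrices.

Optimization over $P'$ is \NP-hard~\cite[Appendix~C]{EFRW}. Nevertheless, for fixed $t$ and $\eps>0$, Eisenbrand, Fiorini, Rohwedder and Wei~\cite{EFRW} construct a polytope $Q$, with $\xc(Q)$ polynomial in $m$ and $n$, such that
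\begin{equation}\label{eq:onesided}
 P_I\subseteq Q\subseteq(1+\eps)P^{(t)}.
\end{equation}
Mastrolilli~\cite{Mas} had earlier obtained~\eqref{eq:onesided} with a semidefinite formulation.

This guarantee is one-sided. The bound given by $Q$ is nearly as good as the bound given by $P^{(t)}$, but it is not an estimate of it, since $Q$ may be much smaller than $P^{(t)}$. Can $P_I$ be replaced by $P^{(t)}$ in~\eqref{eq:onesided}? For the $\{0,1/2\}$-closure, Brandl and Schulz~\cite{BS} do obtain such a two-sided approximation scheme. For the Gomory closure, the only two-sided guarantee we have seen stated is $P^{(t)}\subseteq P\subseteq 2^tP^{(t)}$, see~\cite{BDDMP} and~\cite[Lemma~7]{EFRW}.

\paragraph*{Our contributions.}
We show that the factor $2^t$ can be improved by a factor of order $t$, and no further. For integers $s\le t$ and $\alpha\ge1$, call a convex set $Q$ an \emph{$(s,t,\alpha)$-sandwich} of $P$ if
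\[
 P^{(t)}\subseteq Q\subseteq\alpha P^{(s)}.
\]
The case $s=t$ is two-sided approximation, while~\eqref{eq:onesided} corresponds to letting the inner rank tend to infinity. Our main result is the following unconditional lower bound.

\begin{theorem}\label{thm:lp}
Fix integers $1\le s\le t$ and $1\le\alpha\le2^{s-10}/t$. There is $\kappa>0$ such that, for infinitely many $n$, some packing polytope $P\subseteq[0,1]^n$ given by a $0/1$ matrix with at most $n^2$ rows satisfies $\xc(Q)\ge2^{n^\kappa}$ for every $(s,t,\alpha)$-sandwich $Q$ of $P$.
\end{theorem}

The range of $\alpha$ is optimal up to an absolute constant.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every packing polytope $P$ and every integer $t\ge1$, some polytope $Q$ satisfies
\[
 P^{(t)}\subseteq Q\subseteq C\,(1+2^s/t)\,P^{(s)}\qquad\text{for all }s\in\Z_{\ge0}
\]
and has a linear extended formulation of size $(m+n)^{O(t)}$. For fixed $t$, this formulation can be computed in polynomial time.
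\end{theorem}

The same threshold applies to arbitrary polynomial-time algorithms, unless ${\sf P}=\NP$.

\begin{theorem}\label{thm:np}
Fix integers $1\le s\le t$ and $1\le\alpha\le2^{s-10}/t$. For packing polytopes $P$ given by $0/1$ matrices, it is \NP-hard
\begin{enumerate}
\item[(a)] to distinguish $x\notin\alpha P^{(s)}$ from $x\in P^{(t)}$, for a given rational point $x$;
\item[(b)] to distinguish $\max\{\one^\intercal x:x\in P^{(s)}\}\le16t$ from $\max\{\one^\intercal x:x\in P^{(t)}\}>16t\alpha$.
\end{enumerate}
\end{theorem}

Part~(a) rests on the 2-to-2 Games Theorem~\cite{KMS}. Part~(b) rests on the coloring hardness proved in the recent preprint~\cite{OAI}, which we use nowhere else.

\paragraph*{Semidefinite formulations.}
With a recent rank bound of Pelleriti and Pokutta~\cite{PP}, we get a fully exponential lower bound for semidefinite formulations, in a range of $\alpha$ that is smaller by a factor $t$.

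\begin{theorem}\label{thm:sdp}
Fix integers $1\le s\le t$ and $1\le\alpha\le2^{s-10}/t^2$. There is $\kappa>0$ such that, for infinitely many $n$, some packing polytope $P\subseteq[0,1]^n$ given by a $0/1$ matrix with at most $n^2$ rows satisfies $\xcpsd(Q)\ge2^{\kappa n}$ for every $(s,t,\alpha)$-sandwich $Q$ of $P$.
\end{theorem}

\paragraph*{On further improvements.}
We do not know whether the size of semidefinite formulations is superpolynomial in the whole range of Theorem~\ref{thm:lp}. We have not optimized constants, and the lower bounds as stated are empty for $t\le13$.

\paragraph*{Characterizing the Gomory closure.}
We recall the locally exact relaxation of~\cite{EFRW}. Include the bounds $x_j\le1$ among the rows of $A$. For a tuple $T=(i_1,\dots,i_r)$ of rows, let $N(T):=\{j:\sum_\ell A_{i_\ell j}\ge1\}$, and let $x^{N(T)}$ be $x$ with all coordinates outside $N(T)$ set to zero. Define
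\[
 L_r:=\{x\in P: x^{N(T)}\in P_I\text{ for every $r$-tuple $T$ of rows}\}.
\]
These polytopes decrease with $r$. The polytope $L_r$ has a linear extended formulation of size $(m+n)^{O(r)}$, computable in polynomial time for fixed $r$~\cite[proof of Lemma~6]{EFRW}. By~\cite[Theorem~2]{EFRW} with $\eps=1/2$, there is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:local}
 L_r\subseteq\tfrac32P^{(i)}\qquad\text{whenever }r\ge C_02^i.
\end{equation}
Conversely, \cite[Theorem~3]{EFRW} says that $P^{(t)}\subseteq(1+\eps)L_r$ for some $t=O(r^2+r\log(1/\eps))$. In the terminology of that paper, $P^{(t)}$ is \emph{$(r,\eps)$-locally-near-exact}. We remove the quadratic term.

\begin{theorem}\label{thm:converse}
Let $P$ be a packing polytope, $r\in\Z_{\ge1}$ and $\eps\in(0,1]$. Then $P^{(t)}\subseteq(1+\eps)L_r$ for $t=4r\bigl(4+\lceil\log_2(1/\eps)\rceil\bigr)$.
\end{theorem}

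Thus, up to a constant factor, a locally exact relaxation fits between $P^{(O(2^s))}$ and $P^{(s)}$. Theorem~\ref{thm:lp} shows that every polynomial-size linear formulation that is this close to $P^{(s)}$ must, in the worst case, cut into a closure of rank $\Omega(2^s)$. Applied to $2L_r$, it also shows that the linear dependence on $r$ in Theorem~\ref{thm:converse} is optimal.

\paragraph*{Other related work.}
Exact hardness results for the first closure go back to Eisenbrand~\cite{Eis}; see Cornu\'ejols, Lee and Li~\cite{CLL} for polytopes in the cube. Singh and Talwar~\cite{ST} study the integrality gaps of Gomory closures, that is, their distance from $P_I$. Our constructions encode stable set problems. Size lower bounds for approximating these within constant factors were proved by Bazzi, Fiorini, Pokutta and Svensson~\cite{BFPS} and strengthened in~\cite{PP}, which builds on Kothari and Lin~\cite{KL}. A large gap for stable sets is not enough for our argument: we need dense sets of vertices to contain large cliques, and not only edges.

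\subsubsection*{Warm up: Where the factor $t$ comes from.}
A weaker form of Theorem~\ref{thm:upper} already follows by combining the results of~\cite{EFRW}. For large $t$, their converse theorem gives $P^{(t)}\subseteq2L_r$ for some $r=\Omega(\sqrt t)$. By~\eqref{eq:local}, for some $i\le t$ with $2^i=\Omega(r)$,
\[
 P^{(t)}\subseteq2L_r\subseteq3P^{(i)}\subseteq3\cdot2^{t-i}P^{(t)}.
\]
This is a factor $O(2^t/\sqrt t)$. Theorem~\ref{thm:converse} allows $r=\Omega(t)$ instead.

Informally, the lower bound comes from two rates of progress. One round can halve the violation of an inequality with right-hand side $1$. For right-hand sides above $t$, one round gains at most a factor $1+1/t$, so $t$ rounds gain only a constant. We construct a point with coordinate sum of order $2^t$ for which two situations are hard to tell apart. In the first, $O(t)$ inequalities with right-hand side $1$ cover all coordinates, and $t$ rounds bring the coordinate sum down to $O(t)$. In the second, the point satisfies every valid integral inequality with right-hand side at most $t$, and a constant multiple of it survives $t$ rounds.

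\section{Two-sided approximations from locally exact relaxations}\label{sec:upper}

We prove Theorem~\ref{thm:converse} and deduce Theorem~\ref{thm:upper}. Two standard facts are used throughout the paper. First, the closure of a rational polytope $R$ is a rational polytope, and
\begin{equation}\label{eq:face}
 F^{(i)}=F\cap R^{(i)}\qquad\text{for every face $F$ of $R$},
\end{equation}
see~\cite[Chapter~23]{Sch}. Second, the closure of a packing polytope $P$ is again a packing polytope, and it is obtained from $P$ by the cuts with $c\in\Z^n_{\ge0}\setminus\{0\}$. These have right-hand side at least $1$, since the unit vectors lie in $P$. In particular $P\subseteq2P'$.

The next lemma follows the face arguments of Eisenbrand and Schulz~\cite{ES} and of~\cite[Lemma~9]{EFRW}. The saving comes from letting all faces make progress at the same time. Del Pia~\cite[Lemma~3]{DP} proves a depth bound of this additive form in terms of the dimension. We need one in terms of the coordinate sum.

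\begin{lemma}\label{lem:depth}
Let $R\subseteq[0,1]^n$ be a rational polytope, $c\in\Z^n$, $\delta\in\Z$ and $r,g\in\Z_{\ge0}$. Suppose that $\one^\intercal x\le r$ and $c^\intercal x\le\delta+g$ hold on $R$, and that $c^\intercal x\le\delta$ holds on $R_I$. Then $c^\intercal x\le\delta$ holds on $R^{(2r+2g)}$.
\end{lemma}

\begin{proof}
For $J\subseteq[n]$, let $F_J$ be the face of $R$ on which $x_j=1$ for all $j\in J$. We show by induction on $a+b$, for $0\le a\le r$ and $0\le b\le g$, that
\[
 c^\intercal x\le\delta+g-b\quad\text{holds on }F_J^{(2a+2b)}\text{ whenever }|J|=r-a.
\]
The case $(a,b)=(r,g)$ is the lemma. For $b=0$ the claim is a hypothesis. For $a=0$, the face $F_J$ is empty or a single integer point, and the claim holds as well.

Let $a,b\ge1$, and put $u:=2a+2b-2$ and $\beta:=\delta+g-b+1$. By the case $(a,b-1)$, the inequality $c^\intercal x\le\beta$ holds on $F_J^{(u)}$. Let $E$ be the face of $F_J^{(u)}$ on which it is tight. For $j\notin J$, the case $(a-1,b)$ and~\eqref{eq:face} give $c^\intercal x\le\beta-1$ for all $x\in F_J^{(u)}$ with $x_j=1$. So $x_j<1$ on $E$, and $x_j=0$ on $E'$. Hence $E'$ contains no point other than the incidence vector of $J$. But $E$ has no integer point, since $\beta>\delta$. Thus $E'=\emptyset$. By~\eqref{eq:face}, $c^\intercal x<\beta$ on $F_J^{(u+1)}$, and one more round gives $c^\intercal x\le\beta-1$.
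\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix an $r$-tuple $T$ of rows. Let $R$ be the face of $P$ on which all coordinates outside $N(T)$ vanish, viewed as a packing polytope in $[0,1]^{N(T)}$. Adding the rows in $T$ shows that $\one^\intercal x\le r$ on $R$. If $x\in P^{(t)}$, then $x^{N(T)}\in R^{(t)}$ by downward monotonicity and~\eqref{eq:face}. It therefore suffices to prove $R^{(t)}\subseteq(1+\eps)R_I$. So let $w\ge0$ be such that $w^\intercal x\le1$ holds on $R_I$; note that $w\le\one$. We show that $w^\intercal x\le1+\eps$ holds on $R^{(t)}$.

By Lemma~\ref{lem:depth} with $g=r$, every valid inequality for $R_I$ with $0/1$ coefficients holds on $R^{(4r)}$. For $i\ge0$, put
\[
 c_i:=\lfloor2^iw\rfloor,\qquad K_i:=\{j:w_j\ge2^{-i}\},\qquad r_i:=\min\{2^i,r\}.
\]
Then $K_i$ is the support of $c_i$. Both $c_i^\intercal x\le2^i$ and $\sum_{j\in K_i}x_j\le r_i$ hold on $R_I$, so the latter holds on $R^{(4r)}$.

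We claim that $c_i^\intercal x\le2^i$ holds after $u_i:=4r+4(r_1+\dots+r_i)$ rounds. This is true for $i=0$, as $c_0$ is a $0/1$ vector. For $i\ge1$, induction gives
\[
 c_i^\intercal x\le2c_{i-1}^\intercal x+\sum_{j\in K_i}x_j\le2^i+r_i\qquad\text{on }R^{(u_{i-1})}.
\]
Apply Lemma~\ref{lem:depth}, with both $r$ and $g$ replaced by $r_i$, to the face of $R^{(u_{i-1})}$ on which the coordinates outside $K_i$ vanish. It gives $c_i^\intercal x\le2^i$ for the points of $R^{(u_i)}$ supported on $K_i$. By downward monotonicity, the inequality holds on all of $R^{(u_i)}$.

Let $h:=\lceil\log_2(1/\eps)\rceil$ and $p:=\lceil\log_2r\rceil+h$. The terms $r_i$ with $i<\lceil\log_2r\rceil$ sum to less than $2r$, so $u_p\le4r+4(2r+(h+1)r)=t$. For $x\in R^{(t)}$ we conclude that
\[
 w^\intercal x\le2^{-p}(c_p^\intercal x+\one^\intercal x)\le1+2^{-p}r\le1+\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
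Let $r:=\lfloor t/16\rfloor$. If $r<C_0$, then $t$ is bounded by an absolute constant, and $Q:=P\subseteq2^sP^{(s)}$ works. Otherwise let $Q:=2L_r$, which contains $P^{(t)}$ by Theorem~\ref{thm:converse} with $\eps=1$. Let $i$ be the largest integer with $C_02^i\le r$. Then $2^i\ge t/(64C_0)$, and $Q\subseteq3P^{(i)}$ by~\eqref{eq:local}. For $s\le i$, this gives $Q\subseteq3P^{(s)}$. For $s>i$, it gives $Q\subseteq3\cdot2^{s-i}P^{(s)}\subseteq192\,C_0\,(2^s/t)P^{(s)}$.
\end{proof}

\section{Packing polytopes from graphs}\label{sec:graphs}

All three lower bounds use one construction. Their hypotheses imply $s\ge10$. From now on we fix $10\le s\le t$ and put
\[
 k:=2^{s-2}+1,\qquad\gamma:=4^{-t}.
\]
For a graph $G=(V,E)$, let $P_G\subseteq[0,1]^{V\times[k]}$ be the packing polytope defined by
\begin{align*}
 \sum_{v\in V}x_{v,i}&\le1&&\text{for }i\in[k],\\
 x_{u,i}+x_{v,j}&\le1&&\text{for $i\ne j$ and $u,v\in V$ equal or nonadjacent.}
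\end{align*}
It has $n=k|V|$ variables, and its matrix is a $0/1$ matrix with at most $n^2$ rows. An integer point of $P_G$ is a clique of $G$ whose vertices carry distinct labels from $[k]$. Stable sets of $G$ therefore give valid inequalities, and we first bound their depth. The argument combines the two-round merging step of~\cite[Appendix~B]{EFRW} with the classical derivation of clique inequalities from edge inequalities.

\begin{lemma}\label{lem:stable}
For every stable set $S$ of $G$, the inequality $\sum_{v\in S}\sum_{i\in[k]}x_{v,i}\le1$ holds on $P_G^{(s)}$.
\end{lemma}

\begin{proof}
Write $y_i:=\sum_{v\in S}x_{v,i}$, so that $y_i\le1$ on $P_G$. Let $i\ne j$ and $u\in S$. On $P_G$, the equation $x_{u,i}=1$ forces $y_j=0$. So $x_{u,i}+y_j<2$ on $P_G$, and $x_{u,i}+y_j\le1$ on $P_G'$. On $P_G'$, the equation $y_j=1$ then forces $y_i=0$. So $y_i+y_j\le1$ on $P_G^{(2)}$.

Suppose that on some closure any $a$ of the $y_i$ sum to at most $1$. By averaging, any $2a-1$ of them sum to at most $2-1/a$, and hence to at most $1$ on the next closure. Starting from $a=2$ after two rounds, we reach $a=2^{s-2}+1=k$ after $s$ rounds.
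\end{proof}

Next we find points of $P_G^{(t)}$. Call a probability distribution $\mu$ on $V$ \emph{rich} if every $W\subseteq V$ with $\mu(W)>\gamma$ contains a clique on $t+1$ vertices. Define the point $x^\mu$ by $x^\mu_{v,i}:=\mu(v)/6$.

\begin{lemma}\label{lem:rich}
If $\mu$ is rich, then $x^\mu\in P_G^{(t)}$.
\end{lemma}

\begin{proof}
Let $y:=3x^\mu$, which lies in $P_G$. We first show that $y$ satisfies every inequality $c^\intercal x\le\delta$ that is valid for the integer points of $P_G$ and has nonnegative integer coefficients and $\delta\in\{1,\dots,t\}$.

Call a vertex $v$ \emph{heavy} if $\sum_ic_{v,i}>\delta$. For each heavy $v$, choose a nonnegative integer vector that is dominated by $(c_{v,i})_{i\in[k]}$ and has sum $\delta+1$. The \emph{type} of $v$ is the list $\tau_1\ge\dots\ge\tau_p$ of the nonzero entries of this vector. We have $p\le t+1$, and there are at most $2^\delta\le2^t$ types.

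Suppose that $v_1,\dots,v_p$ all have type $(\tau_1,\dots,\tau_p)$ and form a clique. For each $a\in[p]$, at least $a$ labels $i$ satisfy $c_{v_a,i}\ge\tau_a$. So we can greedily pick distinct labels $i_1,\dots,i_p$ with $c_{v_a,i_a}\ge\tau_a$. The pairs $(v_a,i_a)$ form an integer point of $P_G$ of value at least $\delta+1$, a contradiction. As $\mu$ is rich, each type therefore has measure at most $\gamma$, and the heavy vertices have measure at most $2^t\gamma$. All coefficients are at most $\delta$, because the unit vectors are feasible. Since $k\le2^t$,
\[
 c^\intercal y=\frac12\sum_v\mu(v)\sum_ic_{v,i}\le\frac12\bigl(\delta+2^t\gamma k\delta\bigr)\le\delta.
\]

Large right-hand sides are handled by scaling, as in~\cite{Mas} and~\cite[Lemma~11]{EFRW}. We show by induction that $y^j:=(1+1/t)^{-j}y$ lies in $P_G^{(j)}$. Suppose that $y^{j-1}$, and hence $y^j$, lies in $P_G^{(j-1)}$. Let $c^\intercal x\le\delta$ be a Gomory cut of $P_G^{(j-1)}$ with $c\ge0$ and $c\ne0$. If $\delta\le t$, then $c^\intercal y^j\le c^\intercal y\le\delta$. If $\delta>t$, then $c^\intercal y^{j-1}<\delta+1\le(1+1/t)\delta$, and again $c^\intercal y^j\le\delta$. This completes the induction. Finally, $(1+1/t)^t<3$ gives $x^\mu\le y^t$.
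\end{proof}

\begin{lemma}\label{lem:slack}
Let $Q$ be an $(s,t,\alpha)$-sandwich of $P_G$, and let $\theta\ge2^{5-s}\alpha$. Consider the matrix with entries $\theta-\mu(S)$, where $\mu$ ranges over any finite family of rich distributions and $S$ over any finite family of stable sets. It is nonnegative, its nonnegative rank is at most $\xc(Q)+1$, and its positive semidefinite rank is at most $\xcpsd(Q)+1$.
\end{lemma}

\begin{proof}
We have $k\theta/6>\alpha$. So by Lemma~\ref{lem:stable}, the inequality $\frac6k\sum_{v\in S}\sum_ix_{v,i}\le\theta$ is valid for $Q$. By Lemma~\ref{lem:rich}, $x^\mu\in Q$, and the slack of $x^\mu$ in this inequality is $\theta-\mu(S)$. The factorization theorems~\cite{Yan,GPT} give the stated rank bounds for any matrix of slacks of points of $Q$ in inequalities valid for $Q$.
\end{proof}

We need rich distributions that are hard to tell from distributions with a stable set of measure $\Omega(1/t)$. The following product turns edges into cliques of size $t+1$, while the number of colors grows only linearly in $t$. For a graph $B$ with vertex set $U$, let $B^{[t]}$ be the graph on $U^t$ in which two tuples are adjacent if they differ in one or two coordinates, and their entries are adjacent in $B$ in each coordinate where they differ. The coloring in part~(b) is the usual syndrome coloring of a Hamming code.

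\begin{lemma}\label{lem:product}
\leavevmode
\begin{enumerate}
\item[(a)] If $\nu$ is a distribution on $U$ that gives every stable set of $B$ measure at most $\gamma/t$, then the product distribution $\nu^t$ is rich in $B^{[t]}$.
\item[(b)] If $U_0\subseteq U$ induces a $4$-colorable subgraph of $B$, then $U_0^t$ can be partitioned into $16t$ (possibly empty) stable sets of $B^{[t]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\nu^t(W)>\gamma$. For $j\in[t]$, let $W_j$ consist of those $w\in W$ that have no neighbor in $W$ differing from $w$ only in coordinate $j$. If all other coordinates are fixed, the $j$-th entries of the tuples in $W_j$ form a stable set of $B$. Hence $\nu^t(W_j)\le\gamma/t$, and some $w\in W$ lies in no $W_j$. For each $j$, pick a neighbor $w^j\in W$ of $w$ that differs from it only in coordinate $j$. Then $w,w^1,\dots,w^t$ is a clique.

(b) Let $\chi\colon U_0\to\F_4$ be a proper coloring, and let $d:=\lceil\log_4t\rceil$. Choose distinct vectors $h_1,\dots,h_t\in\F_4^{d+1}$ with first entry $1$. Any two of them are linearly independent. Give $w\in U_0^t$ the color $\sum_j\chi(w_j)h_j$. The colors of adjacent tuples differ by a combination of one or two of the $h_j$ with nonzero coefficients, so they are distinct. There are $4^{d+1}\le16t$ colors.
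\end{proof}

\section{Hardness of approximation from graph coloring}

We use two known results.

\begin{theorem}\label{thm:coloring}
For every sufficiently small $\eps>0$, each of the following classes of graphs is \NP-hard to distinguish from the graphs in which every stable set contains at most an $\eps$ fraction of the vertices:
\begin{enumerate}
\item[(a)] graphs with a $4$-colorable induced subgraph on at least a $1-\eps$ fraction of the vertices~\cite{DMR,KMS};
\item[(b)] $3$-colorable graphs~\cite{OAI}.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $B$ be an instance of either problem, for a fixed $\eps\le\gamma/t$. Put $G:=B^{[t]}$, and let $\mu$ be the uniform distribution on its vertices. Since $t$ is fixed, $P_G$ and $x^\mu$ can be computed in polynomial time.

If all stable sets of $B$ have density at most $\eps$, then $x^\mu\in P_G^{(t)}$ by Lemmas~\ref{lem:product}(a) and~\ref{lem:rich}. Moreover, $\one^\intercal x^\mu=k/6>2^{s-6}\ge16t\alpha$.

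Suppose that $B$ is as in Theorem~\ref{thm:coloring}(a). By Lemma~\ref{lem:product}(b), $G$ has a stable set $S$ with $\mu(S)\ge(1-\eps)^t/(16t)\ge1/(32t)$. Then $\sum_{v\in S}\sum_ix^\mu_{v,i}\ge k/(192t)>\alpha$, so $x^\mu\notin\alpha P_G^{(s)}$ by Lemma~\ref{lem:stable}. This proves~(a).

If $B$ is $3$-colorable, then the vertex set of $G$ splits into $16t$ stable sets. Adding their inequalities gives $\one^\intercal x\le16t$ on $P_G^{(s)}$. This proves~(b).
\end{proof}

\section{Polyhedral lower bounds from Max-Cut}

For Theorem~\ref{thm:lp}, the graph $G$ has to be fixed, and only the distribution $\mu$ may depend on an instance. We reduce from Max-Cut. For a graph $H$ on $[N]$ with at least one edge (parallel edges are allowed, loops are not) and $z\in\{0,1\}^N$, let $\cut_H(z)$ be the fraction of edges cut by $z$. Call $H$ \emph{$\eta$-sound} if $\cut_H(z)\le1/2+\eta$ for all $z$.

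Kothari, Meka and Raghavendra~\cite[Theorem~1.2 and Corollary~1.3]{KMR} lift the Sherali--Adams gap of Charikar, Makarychev and Makarychev~\cite{CMM} to show that small linear programs cannot achieve a $(1-\eta,1/2+\eta)$-approximation for Max-Cut. In matrix form, their result reads as follows.

\begin{theorem}[\cite{CMM,KMR}]\label{thm:maxcut}
For every $\eta\in(0,1/4)$ there is $\kappa_0>0$ such that, for infinitely many $N$, the matrix with entries $1-\eta-\cut_H(z)$, indexed by the $\eta$-sound graphs $H$ on $[N]$ and by $z\in\{0,1\}^N$, has nonnegative rank at least $2^{N^{\kappa_0}}$.
\end{theorem}

Put $\gamma_0:=\gamma/t$ and $\xi:=\gamma_0^2/24$. Choose an integer $D$ with $(1-\xi)^D\le\gamma_0/2$, and put $\eta:=\min\{\xi,1/(2tD)\}$. These constants depend only on $t$.

A \emph{star} is a tuple $(v;u_1,\dots,u_D)\in[N]^{D+1}$ whose \emph{leaves} $u_1,\dots,u_D$ all differ from its \emph{center} $v$. Let $B$ be the graph on all stars in which two stars are adjacent if the center of one is a leaf of the other. A graph $H$ on $[N]$ defines a distribution $\nu_H$ on stars: choose the center $v$ with probability $\pi(v)$ proportional to its degree, and obtain the leaves by following $D$ independent uniformly random edges at $v$. Each pair $(v,u_a)$ is then a uniformly random oriented edge of $H$.

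\begin{lemma}\label{lem:stars}
If $H$ is $\eta$-sound, then $\nu_H(S)\le\gamma_0$ for every stable set $S$ of $B$.
\end{lemma}

\begin{proof}
Let $W$ be the set of centers of the stars in $S$. No star in $S$ has a leaf in $W$. For $v\in W$, let $p_v$ be the fraction of the edges at $v$ that lead into $W$, with $p_v:=0$ if $v$ is isolated. Put $W_0:=\{v\in W:p_v\le\xi\}$ and $\lambda:=\pi(W_0)$. Then
\[
 \nu_H(S)\le\sum_{v\in W}\pi(v)(1-p_v)^D\le\lambda+\gamma_0/2.
\]
It remains to show that $\lambda\le\gamma_0/2$. Let $\zeta$ be the fraction of the edges of $H$ with both ends in $W_0$, so that $\zeta\le\xi$. The fractions with exactly one end and with no end in $W_0$ are $2(\lambda-\zeta)$ and $1-2\lambda+\zeta$. Set $z_v=1$ on $W_0$, and elsewhere set $z_v=1$ independently with probability $(1-\lambda)/2$. Then
\[
 \frac12+\eta\ \ge\ \mathbb E[\cut_H(z)]=(\lambda-\zeta)(1+\lambda)+(1-2\lambda+\zeta)\frac{1-\lambda^2}{2}\ \ge\ \frac12+\frac{\lambda^2}2-2\zeta.
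\]
Hence $\lambda^2\le2\eta+4\zeta\le6\xi=\gamma_0^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $G:=B^{[t]}$, with vertex set $V$, and let $Q$ be an $(s,t,\alpha)$-sandwich of $P_G$. For every $\eta$-sound $H$, the distribution $\mu_H:=\nu_H^t$ is rich by Lemmas~\ref{lem:stars} and~\ref{lem:product}(a).

For $z\in\{0,1\}^N$, let $U_z$ be the set of stars all of whose center--leaf pairs are cut by $z$. Coloring a star with center $v$ by $z_v$ shows that $U_z$ induces a bipartite subgraph of $B$. By Lemma~\ref{lem:product}(b), we can partition $U_z^t$ into stable sets $S_{z,1},\dots,S_{z,16t}$ of $G$. These sets do not depend on $H$.

For $w\in V$, let $b_z(w)$ count how many of the $tD$ center--leaf pairs of $w$ are not cut by $z$. Its expectation under $\mu_H$ is $tD(1-\cut_H(z))$, and it vanishes exactly on $U_z^t$. Every integer $b\ge0$ satisfies $b=1-\one[b=0]+\max\{b-1,0\}$. Taking expectations, we get
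\begin{align*}
 tD\bigl(1-\eta-\cut_H(z)\bigr)
 ={}&\sum_{a=1}^{16t}\Bigl(\frac1{32t}-\mu_H(S_{z,a})\Bigr)\\
 &+\sum_{w\in V}\mu_H(w)\max\{b_z(w)-1,0\}+\Bigl(\frac12-tD\eta\Bigr).
\end{align*}
Read this as an identity between matrices indexed by $(H,z)$. Since $1/(32t)\ge2^{5-s}\alpha$, each term of the first sum has nonnegative rank at most $\xc(Q)+1$, by Lemma~\ref{lem:slack}. The other $|V|+1$ terms are nonnegative and have rank at most one. So Theorem~\ref{thm:maxcut} gives
\[
 16t\,(\xc(Q)+1)+|V|+1\ \ge\ 2^{N^{\kappa_0}}
\]
for infinitely many $N$. As $n=k|V|\le kN^{t(D+1)}$, the theorem follows for any positive $\kappa<\kappa_0/(t(D+1))$.
\end{proof}

\section{Semidefinite lower bounds from random constraints}

A random bit string is \emph{$d$-wise uniform} if any $d$ or fewer of its bits are jointly uniform. For a real function $F$ on bit strings, $T_\rho F(u)$ is the expected value of $F$ after each bit of $u$ is flipped independently with probability $(1-\rho)/2$.

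\begin{theorem}[{\cite[Main Theorem~1]{PP}}]\label{thm:pp}
There are absolute constants $c_1,c_2>0$ for which the following holds. Let $y$ and $z$ be uniform on finite sets, and let $\phi(y)$ and $\psi(z)$ be $2d$-wise uniform bit strings of the same length, where $d\ge1$. For each $z$, let $F_z$ be a real polynomial of degree at most $d$ with $F_z(\phi(y))\in[0,1]$ for all $y$. If $\mathbb E_z[T_{\rho^2}F_z(\psi(z))]\le-\delta$ for some $\rho\in(0,1)$ and $\delta>0$, then the positive semidefinite rank $R$ of the matrix $(F_z(\phi(y)))_{y,z}$ satisfies
\[
 c_2R^2\ge\delta\exp\bigl(c_1d(1-\rho)^{3/2}\bigr).
\]
\end{theorem}

We apply it to the conflict graph~\cite{FGLSS} of a random system of constraints given by cosets of a linear code, a kind of instance used by Tulsiani~\cite{Tul}. The large alphabet supplies the cliques that we need.

Let $q$ be a power of two with $2t<q\le4t$. A \emph{word} is a map $\F_q\to\F_q$, and $\mathcal C$ is the space of the $q^2$ words given by polynomials of degree at most one. Each coset of $\mathcal C$ contains exactly one word with prescribed values at two given points. Let $\ell:=(q-2)\log_2q$, and fix an $\F_2$-linear map $h$ from the words onto $\F_2^\ell$ with kernel $\mathcal C$.

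Put $\Delta:=2q^2/\gamma^2$ and $M:=\Delta N$. The \emph{variables} are the pairs in $\F_q\times[N]$. For each $i\in[M]$, choose a map $\sigma_i\colon\F_q\to[N]$ and a word $b_i$, all independently and uniformly. The $i$-th \emph{scope} consists of the $q$ variables $(p,\sigma_i(p))$. An \emph{assignment} $z$ gives each variable a value in $\F_q$, and $z_i$ denotes the word $p\mapsto z(p,\sigma_i(p))$.

The graph $G$ has a vertex $(i,f)$ for every $i\in[M]$ and every word $f$. This vertex gives the value $f(p)$ to the variable $(p,\sigma_i(p))$, and two vertices are adjacent if they give different values to some variable. For assignments $y$ and $z$, the set $S_z:=\{(i,z_i):i\in[M]\}$ is stable, and we let $\mu_y$ be the uniform distribution on $\{(i,f):i\in[M],\ f\in b_i+y_i+\mathcal C\}$. Define the bit strings
\[
 \phi(y):=(h(b_i+y_i))_{i\in[M]},\qquad\psi(z):=(h(z_i))_{i\in[M]}.
\]

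\begin{lemma}\label{lem:random}
Let $\beta:=(4e\Delta2^q)^{-2}$. For every $N$, with positive probability, all distributions $\mu_y$ are rich, and $\phi(y)$ and $\psi(z)$ are $\lfloor\beta N\rfloor$-wise uniform for uniform assignments $y$ and $z$.
\end{lemma}

\begin{proof}
\emph{Richness.} The map $(i,f)\mapsto(i,f+y_i)$ is an automorphism of $G$ that takes $\mu_0$ to $\mu_y$, so it suffices to treat $\mu_0$. If a set $W$ contains no clique of size $t+1$, then its vertices give each variable at most $t$ different values.

So fix a list of at most $t$ values for each variable, and let $X_i$ be the fraction of the words $f\in b_i+\mathcal C$ for which $(i,f)$ gives only listed values. The $X_i$ are independent, lie in $[0,1]$, and have mean at most $(t/q)^q\le2^{-q}\le\gamma/2$. By Hoeffding's inequality, their average exceeds $\gamma$ with probability at most $e^{-\gamma^2M/2}=e^{-q^2N}$. There are at most $2^{q^2N}$ systems of lists. Hence $\mu_0$ fails to be rich with probability at most $(2/e)^{q^2N}<1/2$.

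\emph{Uniformity.} Call a nonempty set $J\subseteq[M]$ \emph{bad} if every scope in $J$ has at least three variables that also occur in other scopes of $J$. Let $|J|=j\le\beta N$, and reveal the $qj$ values $\sigma_i(p)$ with $i\in J$ one at a time. Each repeats an earlier variable with conditional probability at most $j/N$. A variable that occurs $a\ge2$ times causes $a-1\ge a/2$ repeats, so a bad set has at least $3j/2$ repeats. The probability that some set of size at most $\beta N$ is bad is therefore at most
\[
 \sum_{1\le j\le\beta N}\binom Mj2^{qj}\Bigl(\frac jN\Bigr)^{3j/2}\le\sum_{1\le j\le\beta N}\Bigl(e\Delta2^q\sqrt{j/N}\Bigr)^j\le\sum_{j\ge1}4^{-j}=\frac13.
\]
Suppose that no such set is bad, and let $1\le|J|\le\beta N$. Some scope $i\in J$ has $q-2$ variables that occur in no other scope of $J$. Once the values of all remaining variables are fixed, the values of these $q-2$ variables correspond bijectively to the cosets of $\mathcal C$. So for uniform $z$, the block $h(z_i)$ is uniform and independent of the other blocks indexed by $J$. By induction on $|J|$, the blocks indexed by $J$ are jointly uniform. This proves the claim for $\psi$, and $\phi$ is a translate of $\psi$.
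\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Fix an outcome as in Lemma~\ref{lem:random}, and let $Q$ be an $(s,t,\alpha)$-sandwich of $P_G$. As in the stable set application in~\cite{PP}, we count agreeing blocks. For $u=(u_1,\dots,u_M)\in(\F_2^\ell)^M$, put
\[
 F_z(u):=\frac12-\frac1M\,\bigl|\{i:u_i=h(z_i)\}\bigr|.
\]
This is a real polynomial of degree at most $\ell$ in the bits of $u$, and
\[
 F_z(\phi(y))=q^2\Bigl(\frac1{2q^2}-\mu_y(S_z)\Bigr).
\]
We have $1/(2q^2)\ge1/(32t^2)\ge2^{5-s}\alpha$. So by Lemma~\ref{lem:slack}, this matrix has entries in $[0,1/2]$ and positive semidefinite rank at most $\xcpsd(Q)+1$. For $\rho:=1-1/(4\ell)$,
\[
 T_{\rho^2}F_z(\psi(z))=\frac12-\Bigl(\frac{1+\rho^2}2\Bigr)^\ell\le\frac12-\rho^\ell\le-\frac14.
\]
For large $N$ we may apply Theorem~\ref{thm:pp} with $d:=\lfloor\beta N/2\rfloor\ge\ell$. It gives $\xcpsd(Q)\ge2^{\Omega(N)}$, with a constant that depends only on $t$. Since $n=k\Delta q^qN$, the theorem follows.
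\end{proof}

\end{document}
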